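\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}{\mathcal}
\newcommand{\td}{\operatorname{trdeg}}
\newcommand{\ex}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Recurrent $\tanh$ Networks and Identifiability from a Single Run}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete-time recurrent $\tanh$ network starts in an unknown state and is driven by inputs that we can see but cannot choose. One scalar output is recorded exactly. Does this record determine the weights? Established identifiability theorems require the whole input-output map, or a supply of generically chosen experiments. We show that one run can suffice. Suppose first that the network has $n$ neurons, $m$ inputs, a nonzero readout, and an invertible recurrent matrix whose entries have distinct subset sums. Then, for every input sequence of length at least $8n^2(n+m+4)$ and for all but finitely many initial states, the record determines the recurrent and output weights, up to relabeling and sign changes, among all networks with at most $n$ neurons. If the inputs come from a finite alphabet, the same holds for every run that visits sufficiently many states. We also treat arbitrary weights and connectivity, assuming only that each neuron has a path to the output. In this generality, a run that avoids a finite set of activation values, and in which no two neurons ever agree up to sign, determines the unrolled network at all but a bounded number of steps. For constant input we obtain a classification. Unless a neuron is constant, or two neurons agree up to sign, along an arithmetic progression of times, a network of the same size eventually produces the same output if and only if the two runs are eventually isomorphic. The proofs rest on a count of transcendence degrees by means of Ax's theorem.
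\end{abstract}

\section{Introduction}

\subsection{Background and previous work}

The theory of neural network identifiability asks how much of a network can be inferred from its behavior. For the $\tanh$ nonlinearity the question was answered for single-layer networks by Sussmann \cite{Sussmann}, and for deep networks with generic weights by Fefferman \cite{Fefferman}. Vla\v{c}i\'c and B\"olcskei \cite{VB} removed the genericity conditions. They proved that a feed-forward $\tanh$ network of arbitrary architecture is determined by its map, up to relabeling and sign changes, provided that every neuron contributes to the output and no two neurons have the same incoming weights and bias up to sign. For recurrent networks, Albertini and Sontag proved uniqueness of the weights under genericity assumptions, both in continuous and in discrete time \cite{AS1,AS2,AS3}.

All of these theorems assume that the response to every input is known. As noted in \cite{VB}, restricting attention to a finite sample can only increase the nonuniqueness. The standard way of passing to finite samples is to choose them generically. Sontag \cite{Sontag} showed that $2r+1$ generic experiments are as informative as all experiments for an analytic family with $r$ parameters. Grohs and Tr\"odler \cite{GT} recently established stable recovery of deep $\tanh$ networks from that number of generic points.

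A recurrent network is often observed under quite different circumstances. It cannot be reset, and its input is given to us: it may be a text, a periodic signal, or a constant. The states at which the network is sampled are then produced by the network itself, each from the preceding one. They are not in general position, and nothing obvious prevents them from lying on a hypersurface along which two different networks agree. Delay embedding theorems \cite{Takens} do concern single orbits, but they recover the state of a generic system up to a change of coordinates and say nothing about weights.

The present paper establishes identifiability from one run, with no genericity condition on the inputs and no condition on the weights or the initial state of the competing network. We are not aware of an earlier result of this kind for discrete-time networks. Throughout, the data are exact and the networks have neither gates nor linear self-connections. We prove uniqueness and do not give a reconstruction algorithm.

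\subsection{Sources of nonuniqueness along a run}\label{sec:examples}

We consider networks of the form
\begin{equation}\label{eq:rnn}
u_t=Wx_{t-1}+Uv_t,\qquad x_t=\tanh(u_t),\qquad o_t=cx_t+\lambda,\qquad t=1,2,\dots,
\end{equation}
with inputs $v_t\in\R^m$, states $x_t\in\R^n$, and outputs $o_t\in\R$. The function $\tanh$ acts coordinatewise, and biases are accommodated by a constant input coordinate. As $\tanh$ is odd, the substitution $x_t\mapsto\Pi x_t$ with a signed permutation matrix $\Pi$ gives another network with the same outputs. Three further phenomena shape our statements.

First, a run may be uninformative. It may rest at a fixed point, or two neurons may agree up to sign at all times, in which case only a signed sum of their outgoing weights is visible.

Second, the relabeling may depend on time. Let $n=2$, $m=1$, $W=wI$, $U=(1,1)^\top$, and $c=(1,1)$, and let $P$ exchange the two coordinates. Replacing $W$ by $wP$ changes the states to $P^tx_t$ and leaves the outputs as they were. For $w\neq0$ the two recurrent networks have different graphs, but the feed-forward networks obtained by unrolling them in time are isomorphic.

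Third, the input may conspire with the initial state. Let $n=m=1$, $W=1/4$, $U=c=1$, and $x_0=1$, and define $v_t=x_{t-1}/4$ recursively. The states $x_t$ are positive and strictly decreasing. Nevertheless, the network with $W'=1/2$ and $U'=0$ has the same run. Some initial states must therefore be excluded if all real input sequences are to be allowed.

\subsection{Formalizing the question}

\begin{definition}[Networks, runs, and competitors]
A \emph{network} with $n$ neurons and $m$ inputs is a tuple $\m N=(W,U,c,\lambda)$ with $W\in\R^{n\times n}$, $U\in\R^{n\times m}$, $c\in\R^{1\times n}$, and $\lambda\in\R$. Its \emph{run} on the inputs $v_1,\dots,v_T$ from $x_0\in\R^n$ is given by \eqref{eq:rnn}. We write $u_{i,t}$ and $x_{i,t}$ for the coordinates of $u_t$ and $x_t$. A \emph{competitor} for this run is a network $\m N'=(W',U',c',\lambda')$ together with an initial state $x'_0$, whose run $(u'_t,x'_t,o'_t)$ on the same inputs satisfies $o'_t=o_t$ for $1\le t\le T$.
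\end{definition}

A competitor can be enlarged by neurons all of whose weights vanish. Statements about competitors with $N$ neurons therefore cover those with fewer.

\begin{definition}[Distance, non-degeneracy, and index]
The \emph{graph} of $\m N$ has an edge from neuron $j$ to neuron $i$ whenever $W_{ij}\ne0$. The \emph{distance} of $j$ is the least length of a walk from $j$ to a neuron $i$ with $c_i\neq0$. The network is \emph{non-degenerate} if all distances are finite. Its \emph{index} is the least $q\ge1$ such that, for all $i$ and $j$, there is a walk of length $q$ from $j$ to $i$ if and only if there is one of length $2q$.
\end{definition}

The index exists because some power of a Boolean matrix is idempotent. The defining equivalence extends from $2q$ to all positive multiples of $q$. We have $q=1$ if $W$ has no zero entries, $q\le n$ if its diagonal has none, and $q\le n^2$ if the graph is strongly connected and aperiodic \cite{Wielandt}. For other graphs $q$ need not be polynomial in $n$.

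\begin{definition}[Isomorphism at a step]\label{def:iso}
Two runs on the same inputs, of networks with $n$ neurons each, are \emph{isomorphic at step $t$} if there are signed permutation matrices $\Pi^-$ and $\Pi^+$ with
\[
x'_{t-1}=\Pi^-x_{t-1},\qquad W'\Pi^-=\Pi^+W,\qquad U'v_t=\Pi^+Uv_t,\qquad c'\Pi^+=c,\qquad \lambda'=\lambda .
\]
\end{definition}

These equations imply $x'_t=\Pi^+x_t$ and $o'_t=o_t$. They say that the $t$-th layers of the unrolled networks are isomorphic up to sign changes, in the sense of \cite{VB}. Each of the next two conditions will rule out relabelings that depend on time.

\begin{definition}[Asymmetric networks and dissociated matrices]
A network is \emph{asymmetric} if, within $c$ and within each row of $W$, the nonzero entries have distinct absolute values. A matrix $W$ is \emph{dissociated} if no nontrivial combination of its $n^2$ entries with coefficients in $\{-1,0,1\}$ vanishes, that is, if its entries have distinct subset sums.
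\end{definition}

The entries of a dissociated matrix are nonzero and have distinct absolute values. The matrices that are not dissociated form a finite union of hyperplanes. Finally, we call a vector \emph{clone-free} if its coordinates have distinct absolute values.

\section{Identifiability from one run}\label{sec:results}

\subsection{Networks with arbitrary weights}

\begin{theorem}[Identifiability of the unrolled network]\label{thm:general}
Let $\m N$ be a non-degenerate network with $n$ neurons, $m$ inputs, and index $q$. Let $N\ge n$, let $v_1,\dots,v_T\in\R^m$ be arbitrary, and put
\[
Q=8qn^2N^2(N+m+4).
\]
There is a finite set $E\subset\R$ containing $0$, of cardinality bounded in terms of $n,N,m,T$ alone, with the following property. Suppose that the states $x_1,\dots,x_T$ of a run of $\m N$ on these inputs are clone-free and have no coordinate in $E$. Then, for every competitor with $N$ neurons, there is a set $\m S\subset\{1,\dots,T\}$ with $\#\m S>T-Q$ such that:
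\begin{enumerate}[(i)]
\item for $t\in\m S$, every coordinate of $x_t$ is, up to sign, a coordinate of $x'_t$;
\item if $N=n$, the two runs are isomorphic at every step $t\in\m S$;
\item if $N=n$ and $\m N$ is asymmetric, one matrix $\Pi$ serves as both $\Pi^-$ and $\Pi^+$ for all $t\in\m S$.
\end{enumerate}
\end{theorem}

The number $Q$ does not depend on $T$. Once $T\ge Q$, item (i) shows that no network with fewer than $n$ neurons produces the record, and in case (iii) we have
\begin{equation}\label{eq:iso}
W'=\Pi W\Pi^{-1},\qquad c'=c\,\Pi^{-1},\qquad \lambda'=\lambda .
\end{equation}
Moreover, $U'=\Pi U$ in case (iii) whenever the inputs $v_t$, $t\in\m S$, span $\R^m$.

The hypothesis on the run holds for almost every $x_0$ under the conditions of \cite{VB}. Suppose that $W$ has no zero row and that, for each $t$, no two rows of the matrix $(W\;\;Uv_t)$ agree up to sign. The unrolled network with input $x_0$ is then irreducible. The null-net property of $\tanh$ proved in \cite{VB} says that the neuron maps of an irreducible network, together with the constant function, are linearly independent. Hence none of the analytic functions $x_{i,t}-e$ and $x_{i,t}\pm x_{j,t}$, $i\ne j$, of $x_0$ vanishes identically.

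\subsection{Fully connected networks}

For dissociated matrices no assumption about clones is needed, and the exceptional states form a finite set.

\begin{theorem}[Finitely many exceptional states]\label{thm:dense}
There is an absolute constant $C$ with the following property. Let $\m N$ be a network with $n$ neurons and $m$ inputs such that $W$ is dissociated and $c\neq0$. Let
\[
T\ge Q_0:=8n^2(n+m+4),
\]
and let $v_1,\dots,v_T\in\R^m$ be arbitrary. Then there is a set $X\subset\R^n$ with $\#X\le2^{Cn^2T^2}$ such that, for every run on these inputs with $x_T\notin X$ and every competitor with $n$ neurons, some signed permutation matrix $\Pi$ satisfies \eqref{eq:iso} and satisfies $U'v_t=\Pi Uv_t$ for more than $T-Q_0$ values of $t$.

If $W$ is also invertible, this conclusion holds for all but at most $2^{Cn^2T^2}$ initial states.
\end{theorem}

The readout may be a single neuron, and the inputs may all be zero. The length $Q_0$ exceeds the number of parameters by a factor of order $n$, and we do not claim that it is optimal. The third example in Section \ref{sec:examples} shows that $X$ cannot be taken empty, however large $T$ is.

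\subsection{Finite alphabets and constant inputs}

The exceptional sets above have bounded size. If the inputs come from a finite alphabet, a long run that does not repeat itself must therefore escape from them.

\begin{theorem}[Identifiability for every initial state and every word]\label{thm:alphabet}
Let $\m N$ be a network with $n$ neurons and $m$ inputs. Consider a run of length $L$ from any initial state, on inputs taken from a set of $\sigma$ vectors, and any competitor with $n$ neurons.
\begin{enumerate}[(i)]
\item Suppose that $W$ is dissociated, that $c\ne0$, and that there are more than $Q_0+\sigma^{Q_0}2^{Cn^2Q_0^2}$ distinct states among $x_1,\dots,x_L$. Then \eqref{eq:iso} holds for some signed permutation matrix $\Pi$.
\item For every $\eta\in(0,1)$ there is an $L_0=L_0(n,m,\sigma,\eta)$ such that the following holds. If $\m N$ is non-degenerate, $L\ge L_0$, and the $nL$ numbers $|x_{i,t}|$, $1\le t\le L$, are distinct, then the runs are isomorphic at all but at most $\eta L$ steps. If $\m N$ is also asymmetric, \eqref{eq:iso} holds for some signed permutation matrix $\Pi$.
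\end{enumerate}
\end{theorem}

For a constant input $v$, the run is an orbit of the map $x\mapsto\tanh(Wx+Uv)$. By item (i), every orbit of a dissociated network with $c\neq0$ either is eventually periodic or identifies $W$. For arbitrary weights we need to exclude only degeneracies that recur periodically.

\begin{definition}[Irreducible orbit]
An infinite run on a constant input is \emph{irreducible} if there is no infinite arithmetic progression of times $t$ along which some $x_{i,t}$ is constant, or along which one of the sequences $x_{i,t}+x_{j,t}$ and $x_{i,t}-x_{j,t}$ with $i\ne j$ vanishes.
\end{definition}

\begin{theorem}[Classification for constant input]\label{thm:orbit}
Let $\m N$ be a non-degenerate network with $n$ neurons, and consider an irreducible run of $\m N$ on a constant input $v$. Consider also a run on the same input of any network $\m N'$ with $n$ neurons. Then $o'_t=o_t$ for all large $t$ if and only if the runs are isomorphic at all large steps. If this is the case and $\m N$ is asymmetric, then \eqref{eq:iso} and $U'v=\Pi Uv$ hold for some signed permutation matrix $\Pi$.
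\end{theorem}

\subsection{The argument in outline}

Suppose that identifiability fails along a one-parameter family of initial states, with a competitor that may vary with the parameter. All activations become analytic functions of this parameter, and each is a rational function of an exponential. Ax's theorem bounds the number of independent algebraic relations among these exponentials that are not multiplicative. The bound is essentially the number of unknowns, and it does not grow with $T$.

It follows that there is a $\Q$-vector space of bounded dimension outside of which the neurons at any one time satisfy no linear relations except those due to clones. If the run stays outside this space for a few consecutive steps, then equality of the outputs forces the competitor to contain a clone of each output neuron, then of each of its parents, and so on. The main task is to show that the run does leave every space of bounded dimension. For this we filter the run backward from its last step. Ax's inequality supplies, at each time, a preactivation that is independent of all later ones, and this property is inherited along the edges of the network. Finally, o-minimality converts the absence of one-parameter families into finiteness.

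Counts of transcendence degree against linear dimension are familiar from the model theory of exponentiation \cite{Zilber}. The passage from Ax's theorem to a finiteness statement through cell decomposition follows Kirby and Zilber \cite{KZ}.

\subsection{Organization of the paper}

Section \ref{sec:ax} collects the facts about exponentials that we need. Section \ref{sec:rank} shows that a run leaves every small space, and Section \ref{sec:match} matches the neurons of a competitor with those of $\m N$. The four theorems are proved in Section \ref{sec:proofs}. Three auxiliary lemmas are proved in the Appendix.

\section{Exponentials along an arc and the defect}\label{sec:ax}

Fix an open interval $I$. Let $\m O$ be the ring of real-analytic functions $I\to\R$, and write $[g]$ for the class of $g\in\m O$ in the $\Q$-vector space $\m O/\R$. By a \emph{space} we mean a finite-dimensional $\Q$-subspace of $\m O/\R$. All fields below contain $\R$ and lie in the fraction field of $\m O$. For a field $F$ and a space $\Lambda$, put
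\[
F\ex\Lambda=F\big(e^g:\ g\in\m O,\ [g]\in\Lambda\big).
\]
Then $F\ex0=F$, and $\tanh g\in F\ex\Lambda$ whenever $[g]\in\Lambda$.

\begin{definition}[Defect and freeness]
The \emph{defect} of $\Lambda$ over $F$ is $\delta_F(\Lambda)=\dim_\Q\Lambda-\td_FF\ex\Lambda$. For spaces $\Lambda_0\subset\Lambda_1$, we say that $\Lambda_1$ is \emph{$F$-free over $\Lambda_0$} if $\delta_F(\Lambda_1)=\delta_F(\Lambda_0)$.
\end{definition}

If $[f_1],\dots,[f_r]$ form a basis of $\Lambda_1$ modulo $\Lambda_0$, then $F\ex{\Lambda_1}$ is algebraic over $F\ex{\Lambda_0}(e^{f_1},\dots,e^{f_r})$. Hence the defect is a nonnegative integer that is nondecreasing in $\Lambda$. Freeness means exactly that $e^{f_1},\dots,e^{f_r}$ are algebraically independent over $F\ex{\Lambda_0}$.

\begin{prop}[Ax, {\cite[Thm.~3]{Ax}}]\label{prop:ax}
Let $r\ge1$, and let $f_1,\dots,f_r\in\m O$ have $\Q$-linearly independent classes. Then
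\[
\td_\R\R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r+1 .
\]
\end{prop}

\begin{lemma}\label{lem:defect}
Let $\xi_1,\dots,\xi_s\in\m O$, and suppose that a space $\Lambda\ne0$ is spanned by classes of functions lying in $F(\xi_1,\dots,\xi_s)\ex\Lambda$. Then
\[
\delta_F(\Lambda)\le\td_\R F+s-1 .
\]
In particular, a nonzero space $\Lambda$ is never spanned by classes of functions lying in $\R\ex\Lambda$.
\end{lemma}

\begin{proof}
Choose a basis among the spanning classes. By Proposition \ref{prop:ax}, the field $F(\xi_1,\dots,\xi_s)\ex\Lambda$ has transcendence degree at least $\dim\Lambda+1$ over $\R$. This degree is at most $\td_\R F+s+\td_FF\ex\Lambda$, which gives the inequality. For $F=\R$ and $s=0$, the inequality would make the defect negative.
\end{proof}

The next lemma is a relative form of Sussmann's independence lemma \cite{Sussmann}. Its proof is in the Appendix.

\begin{lemma}\label{lem:layer}
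Let $\Lambda_1$ be $F$-free over $\Lambda_0$. Let $g_1,\dots,g_k\in\m O$ have classes in $\Lambda_1$, let $\kappa_1,\dots,\kappa_k\in F$, and suppose that $\sum_i\kappa_i\tanh g_i\in F\ex{\Lambda_0}$. Then
\[
\sum_{i:\,g_i=g}\kappa_i-\sum_{i:\,g_i=-g}\kappa_i=0\qquad\text{for every $g\in\m O$ with }[g]\notin\Lambda_0 .
\]
\end{lemma}

\section{The backward filtration and the growth of rank along a run}\label{sec:rank}

In this section and the next, $\m N$ and $v_1,\dots,v_T$ are fixed and real, whereas $x_0\in\m O^n$. The equations \eqref{eq:rnn} then define $u_{i,t},x_{i,t}\in\m O$, and we speak of an \emph{analytic run}.

\begin{definition}[Good times]
A time $t\in\{1,\dots,T\}$ is \emph{good for a space $\Lambda$} if $[u_{i,t}]\notin\Lambda$ for all $i$, and $u_{i,t}\ne\pm u_{j,t}$ in $\m O$ for all $i\neq j$.
\end{definition}

\begin{prop}\label{prop:escape}
Consider an analytic run and a space $\Lambda$ of dimension at most $D$.
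\begin{enumerate}[(i)]
\item Suppose that, for every $t$, the functions $u_{i,t}$ are nonconstant and satisfy $u_{i,t}\neq\pm u_{j,t}$ for $i\ne j$. Then at most $nq(D+n)$ times are not good for $\Lambda$, where $q$ is the index of $\m N$.
\item Suppose that $W$ is dissociated and that $x_T$ is nonconstant. Then at most $D+n$ times are not good for $\Lambda$.
\end{enumerate}
\end{prop}

The proof uses the unrolled network. Its \emph{nodes} are the pairs $(i,t)$ with $1\le i\le n$ and $1\le t\le T$. For $t\ge2$, the \emph{parents} of $(i,t)$ are the nodes $(j,t-1)$ with $W_{ij}\ne0$. Let $\m A$ be a set of nodes that contains the parents of each of its members. For $1\le\tau\le T+1$, put
\[
\Lambda^\tau=\operatorname{span}_\Q\{[u_{i,t}]:(i,t)\in\m A,\ t\ge\tau\},
\]
so that $\Lambda^1\supset\dots\supset\Lambda^{T+1}=0$. Call a node $(i,t)\in\m A$ \emph{fresh} if $[u_{i,t}]\notin\Lambda^{t+1}$. Call a time $\tau\le T$ \emph{free} if $\Lambda^\tau$ is $\R$-free over $\Lambda^{\tau+1}$. For $t\ge2$, the function $u_{i,t}$ is a real affine combination of the activations of the parents of $(i,t)$. Therefore
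\begin{equation}\label{eq:incl}
[g]\in\Lambda^{\tau+1}\quad\Longrightarrow\quad g\in\R\ex{\Lambda^\tau},\qquad\text{for }1\le\tau\le T .
\end{equation}

\begin{lemma}\label{lem:fresh}
With this notation, the following hold.
\begin{enumerate}[(i)]
\item At most $n-1$ times are not free.
\item If $1\le\tau<T$ and $\Lambda^{\tau+1}\neq0$, then some node of $\m A$ at time $\tau+1$ has a fresh parent.
\item Let $\tau<T$ be free, and let $(j,\tau)$ be fresh. Define $\varepsilon\in\{-1,0,1\}^n$ by $\varepsilon_l=\pm1$ if $u_{l,\tau}=\pm u_{j,\tau}$, and $\varepsilon_l=0$ otherwise. Let $\rho$ be a real row vector supported on $\{l:(l,\tau)\in\m A\}$. If $\rho\varepsilon\neq0$, then $[\rho x_\tau]\notin\Lambda^{\tau+2}$.
\item The classes $[u_{i,t}]$ of fresh nodes at distinct times are $\Q$-linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\Lambda^1\ne0$. The functions spanning $\Lambda^1$ lie in $\R(x_0)\ex{\Lambda^1}$, so Lemma \ref{lem:defect} gives $\delta_\R(\Lambda^1)\le n-1$. On the other hand, $\delta_\R(\Lambda^{T+1})=0$, and each time $\tau$ that is not free has $\delta_\R(\Lambda^\tau)\ge\delta_\R(\Lambda^{\tau+1})+1$.

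(ii) Suppose not. Then every parent of every node $(i,t)\in\m A$ with $t\ge\tau+1$ has its class in $\Lambda^{\tau+1}$. For $t=\tau+1$ this is the assumption, and for larger $t$ it holds by definition. Thus all these $u_{i,t}$ lie in $\R\ex{\Lambda^{\tau+1}}$. Their classes span $\Lambda^{\tau+1}$, contradicting the last assertion of Lemma \ref{lem:defect}.

(iii) If $[\rho x_\tau]\in\Lambda^{\tau+2}$, then \eqref{eq:incl} gives $\sum_l\rho_l\tanh u_{l,\tau}\in\R\ex{\Lambda^{\tau+1}}$. Lemma \ref{lem:layer}, applied to $\Lambda^{\tau+1}\subset\Lambda^\tau$ with $g=u_{j,\tau}$, yields $\rho\varepsilon=0$.

(iv) In a nontrivial relation, the earliest node with a nonzero coefficient would not be fresh.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:escape}]
(i) Fix a neuron $i$ and a residue class modulo $q$. Let $t_1<\dots<t_k$ be the elements of $\{1,\dots,T\}$ in this class. Let $\m A$ consist of the nodes $(i,t_1),\dots,(i,t_k)$ and all their ancestors.

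\textit{Claim: If $2\le l\le k$ and the times $t_{l-1},\dots,t_l-1$ are free, then $(i,t_l)$ is fresh.}

\noindent\textit{Proof of Claim.} Since $u_{i,t_l}$ is nonconstant, Lemma \ref{lem:fresh}(ii) applies with $\tau=t_{l-1}$. It provides a fresh node $(j,t_{l-1})$ that is a parent of a node in $\m A$. This node is an ancestor of $(i,t_{l'})$ for some $l'\ge l$. Hence there is a walk from $j$ to $i$ whose length is a positive multiple of $q$, and therefore also one of length $q$. The latter gives a path of nodes from $(j,t_{l-1})$ to $(i,t_l)$, which lies in $\m A$.

Freshness is inherited along this path. Indeed, let $(a,\tau)$ be a fresh node on it, and let $(b,\tau+1)$ be the next node. As there are no clones at time $\tau$, the vector $\varepsilon$ of Lemma \ref{lem:fresh}(iii) is the $a$-th unit vector. Take for $\rho$ the $b$-th row of $W$. Then $\rho\varepsilon=W_{ba}\ne0$ and $[\rho x_\tau]=[u_{b,\tau+1}]$, so $(b,\tau+1)$ is fresh. This proves the Claim.

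The time intervals in the Claim are disjoint for different $l$. By Lemma \ref{lem:fresh}(i), all but at most $n$ of the nodes $(i,t_l)$ are therefore fresh. By Lemma \ref{lem:fresh}(iv), at most $D$ of the fresh ones have their class in $\Lambda$. So $[u_{i,t}]\in\Lambda$ for at most $D+n$ times $t$ in the residue class. Summing over neurons and residue classes gives the bound.

(ii) Let $\m A$ be the set of all nodes, and let $\tau<T$ be free. As $x_T$ is nonconstant, $\Lambda^{\tau+1}\neq0$, so there is a fresh node $(j,\tau)$. The associated vector $\varepsilon$ is nonzero. Let $\rho$ be a row of $W$, or the sum or difference of two distinct rows. Then $\rho\varepsilon\neq0$, because $W$ is dissociated. By Lemma \ref{lem:fresh}(iii), all nodes at time $\tau+1$ are fresh, and $u_{i,\tau+1}\pm u_{l,\tau+1}\ne0$ for $i\ne l$.

By Lemma \ref{lem:fresh}(i), this covers all but at most $n$ times. At most $D$ of the times covered contain a node with class in $\Lambda$, again by Lemma \ref{lem:fresh}(iv).
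\end{proof}

\section{Matching the neurons of a competitor}\label{sec:match}

An \emph{analytic competitor} for an analytic run is a competitor whose parameters and initial state have entries in $\m O$, with $o'_t=o_t$ in $\m O$ for $1\le t\le T$. To control the dependence of the relabeling on time, we use the following condition on $\m N$, for an integer $d\ge1$.

\medskip
\noindent$(\mathrm A_d)$\quad\textit{If signed permutation matrices $G_0,\dots,G_d$ satisfy $cG_k=c$ for $0\le k\le d$ and $G_{k+1}W=WG_k$ for $0\le k<d$, then $G_0$ is the identity.}
\medskip

\begin{lemma}\label{lem:asym}
A non-degenerate asymmetric network with $n$ neurons satisfies $(\mathrm A_n)$. A network with $W$ dissociated and $c\ne0$ satisfies $(\mathrm A_1)$.
\end{lemma}

The proof is in the Appendix. We can now state the main result of this section.

\begin{prop}\label{prop:match}
Consider an analytic run of $\m N$ and an analytic competitor with $N\ge n$ neurons. Suppose that all distances in $\m N$ are at most $d$, where $d\ge1$. Then there is a space $\Lambda$ of dimension at most
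\[
D_N:=2N^2(N+m+3)
\]
with the following property. Let $\m S$ be the set of steps $t$ for which $t-1,t,\dots,t+2d$ all belong to $\{1,\dots,T\}$ and are good for $\Lambda$. Then, identically on $I$:
\begin{enumerate}[(i)]
\item for $t\in\m S$, every coordinate of $x_t$ is, up to sign, a coordinate of $x'_t$;
\item if $N=n$, the runs are isomorphic at every step $t\in\m S$;
\item if $N=n$ and $(\mathrm A_d)$ holds, one matrix serves as both $\Pi^-$ and $\Pi^+$ for all $t\in\m S$.
\end{enumerate}
Moreover, if at most $\beta$ times are not good for $\Lambda$, then $\#\m S>T-(2d+2)(\beta+1)$.
\end{prop}

\begin{proof}
We begin by constructing $\Lambda$. Let $F$ be the field generated over $\R$ by the entries of $W',U',c',\lambda'$, so that $\td_\R F\le N^2+Nm+N+1$. Let $\Sigma_t$ be the space spanned by the classes of all coordinates of $u_t$ and $u'_t$, and put $\Sigma=\Sigma_1+\dots+\Sigma_T$. All these coordinates lie in $F(x_0,x'_0)\ex\Sigma$. Lemma \ref{lem:defect} therefore gives
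\begin{equation}\label{eq:total}
\delta_F(\Sigma)\le N(N+m+3),
\end{equation}
which is also true if $\Sigma=0$.

Start from $\Lambda=0$. As long as some $t$ satisfies $\delta_F(\Lambda+\Sigma_t)>\delta_F(\Lambda)$, replace $\Lambda$ by $\Lambda+\Sigma_t$. By \eqref{eq:total} and the monotonicity of the defect, there are at most $N(N+m+3)$ replacements. Each raises the dimension by at most $2N$. The resulting space has dimension at most $D_N$, and
\begin{equation}\label{eq:free}
\Lambda+\Sigma_t\text{ is $F$-free over }\Lambda,\qquad\text{for every }t .
\end{equation}

\textit{Claim: If neuron $j$ has distance $\ell$ and the times $t,\dots,t+\ell$ are good, then $u_{j,t}=\pm u'_{l,t}$ for some $l$.}

\noindent\textit{Proof of Claim.} We use induction on $\ell$. We first find row vectors $\rho$ and $\rho'$ over $F$ such that
\begin{equation}\label{eq:rel}
\rho x_t-\rho'x'_t\in F\qquad\text{and}\qquad\rho_j\ne0 .
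\end{equation}
If $\ell=0$, we take $\rho=c$ and $\rho'=c'$ and use $o_t=o'_t$. If $\ell\ge1$, there is a neuron $i$ of distance $\ell-1$ with $W_{ij}\ne0$. By induction, $u_{i,t+1}=s\,u'_{i',t+1}$ for some $i'$ and some sign $s$. We then take for $\rho$ the $i$-th row of $W$, and for $\rho'$ the $i'$-th row of $sW'$.

Now apply Lemma \ref{lem:layer} to \eqref{eq:rel} with $g=u_{j,t}$. This is permitted by \eqref{eq:free} and by $[u_{j,t}]\notin\Lambda$. No other neuron of $\m N$ has preactivation $\pm g$ at time $t$. If no neuron of the competitor did either, the lemma would give $\rho_j=0$. This proves the Claim, and with it item (i).

Assume from now on that $N=n$. Suppose that $\tau,\dots,\tau+d$ are good. The $n$ functions $u_{j,\tau}$ are nonzero and distinct up to sign, and by the Claim each of them occurs up to sign among the $n$ functions $u'_{l,\tau}$. Hence there is a unique signed permutation matrix $\Pi_\tau$ with $u'_\tau=\Pi_\tau u_\tau$, and then also $x'_\tau=\Pi_\tau x_\tau$.

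By Lemma \ref{lem:layer} and \eqref{eq:free}, a row vector $\rho$ over $F$ with $\rho x_\tau\in F$ must vanish. Applying this to $(c'\Pi_\tau-c)x_\tau=\lambda-\lambda'$, we obtain
\begin{equation}\label{eq:c}
c'\Pi_\tau=c\qquad\text{and}\qquad\lambda'=\lambda .
\end{equation}
If $\Pi_{\tau+1}$ is defined as well, then $u'_{\tau+1}=\Pi_{\tau+1}u_{\tau+1}$ reads
\[
(W'\Pi_\tau-\Pi_{\tau+1}W)\,x_\tau=\Pi_{\tau+1}Uv_{\tau+1}-U'v_{\tau+1}\in F^n .
\]
The same argument, applied row by row, gives
\begin{equation}\label{eq:W}
W'\Pi_\tau=\Pi_{\tau+1}W\qquad\text{and}\qquad U'v_{\tau+1}=\Pi_{\tau+1}Uv_{\tau+1}.
\end{equation}
For $t\in\m S$, the matrices $\Pi_{t-1},\dots,\Pi_{t+d}$ are all defined. Item (ii) follows with $\Pi^-=\Pi_{t-1}$ and $\Pi^+=\Pi_t$.

For item (iii), let $\tau$ and $\tilde\tau$ belong to $\m S\cup(\m S-1)$, and put $G_k=\Pi_{\tau+k}^{-1}\Pi_{\tilde\tau+k}$ for $0\le k\le d$. Then \eqref{eq:c} gives $cG_k=c$, and \eqref{eq:W} gives $G_{k+1}W=WG_k$. By $(\mathrm A_d)$, we conclude that $\Pi_\tau=\Pi_{\tilde\tau}$.

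Finally, a step lies outside $\m S$ only if it is the first step, or one of the last $2d$, or if its window of $2d+2$ times contains a time that is not good. There are at most $2d+1+(2d+2)\beta$ such steps.
\end{proof}

\section{From arcs to runs and the proofs of the main theorems}\label{sec:proofs}

\subsection{Two finiteness theorems}

A set is \emph{definable} if it is described by a first-order formula in the ordered field of real numbers with the exponential function. The graph of $\tanh$ is definable. The following is a consequence of the o-minimality of this structure \cite{Wilkie} and of analytic cell decomposition \cite{vdDM}.

\begin{prop}[Wilkie; van den Dries and Miller]\label{prop:cells}
For every definable set $\m Z\subset\R^a\times\R^b$ there is an integer $B$ such that each fiber $\{z:(p,z)\in\m Z\}$, $p\in\R^a$, is a union of at most $B$ connected real-analytic submanifolds of $\R^b$.
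\end{prop}

We combine it with a simple observation. If finitely many analytic functions on a connected analytic manifold are all nonconstant, then they are all nonconstant along some analytic arc. Indeed, there is a point at which none of their differentials vanishes, and a tangent vector there that none of the differentials annihilates.

\begin{prop}[Khovanskii \cite{Khovanskii}; see {\cite[Cor.~3.3]{GV}}]\label{prop:khov}
Let $f_1,\dots,f_r$ be analytic on $\R^\ell$, and let $\alpha,\gamma\ge1$. Suppose that every first partial derivative of each $f_k$ is a polynomial of degree at most $\alpha$ in the coordinates and $f_1,\dots,f_k$. Then the common zero set of finitely many polynomials of degree at most $\gamma$ in the coordinates and $f_1,\dots,f_r$ has at most
\[
2^{r(r-1)/2+1}\big(2\ell(\alpha+\gamma)\big)^{\ell+r}
\]
connected components.
\end{prop}

We will also use that, for $1\le n\le N$,
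\begin{equation}\label{eq:arith}
D_N+n+1\le2N^2(N+m+4).
\end{equation}

\subsection{Proofs of Theorems \ref{thm:general} and \ref{thm:dense}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $Z$ be the set of triples $(x_0,\m N',x'_0)$ such that $x_1,\dots,x_T$ are clone-free, $(\m N',x'_0)$ is a competitor with $N$ neurons, and no set $\m S$ with $\#\m S>T-Q$ satisfies (i)--(iii). There are only finitely many possibilities for $\m S$, for the signed permutations, and for the graph of $\m N$. Hence, for fixed $n,N,m,T$, the sets $Z$ are the fibers of one definable set, with $\m N$ and the inputs as parameters. By Proposition \ref{prop:cells}, $Z$ is a union of at most $B(n,N,m,T)$ connected analytic manifolds.

We claim that on each of these manifolds some activation $x_{i,t}$, $1\le t\le T$, is constant. Otherwise there is an analytic arc in $Z$ along which all of them are nonconstant. This arc defines an analytic run and an analytic competitor. Apply Proposition \ref{prop:match} with $d=n$, using Lemma \ref{lem:asym} if $\m N$ is asymmetric. By Proposition \ref{prop:escape}(i), we may take $\beta=nq(D_N+n)$. Then \eqref{eq:arith} gives
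\[
(2n+2)(\beta+1)\le4n\cdot nq\cdot2N^2(N+m+4)=Q .
\]
So at every point of the arc a set $\m S$ with $\#\m S>T-Q$ satisfies (i)--(iii), contrary to the definition of $Z$.

For each manifold, choose one constant activation and record its value. Let $E$ consist of these values and $0$. A run with no coordinate in $E$ does not occur in $Z$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
For a signed permutation matrix $\Pi$ and a set $\m S\subset\{1,\dots,T\}$ with $\#\m S>T-Q_0$, consider
\[
\|W'\Pi-\Pi W\|^2+\|c'\Pi-c\|^2+(\lambda'-\lambda)^2+\sum_{t\in\m S}\|U'v_t-\Pi Uv_t\|^2,
\]
where $\|\cdot\|^2$ denotes the sum of the squares of the entries. Let $P(\m N')$ be the product of these quadratic polynomials over all pairs $(\Pi,\m S)$. The conclusion of the theorem fails for $\m N'$ exactly when $P(\m N')\neq0$. Let
\[
Z=\big\{(x_0,\m N',x'_0,w):\ o'_t=o_t\text{ for }1\le t\le T,\quad wP(\m N')=1\big\},
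\]
where $w\in\R$, and let $X$ be the set of values of $x_T$ on $Z$. We have to bound $\#X$.

Suppose that $x_T$ is nonconstant along an analytic arc in $Z$. All distances in $\m N$ are at most $1$, since $c\neq0$ and $W$ has no zero entries. By Lemma \ref{lem:asym}, $(\mathrm A_1)$ holds. We can thus apply Proposition \ref{prop:match} with $d=1$, and Proposition \ref{prop:escape}(ii) allows us to take $\beta=D_n+n$. By \eqref{eq:arith}, $4(\beta+1)\le Q_0$, so $\#\m S>T-Q_0\ge0$. Items (ii) and (iii) of Proposition \ref{prop:match} now give $P(\m N')=0$ along the arc, a contradiction.

By Proposition \ref{prop:cells}, $x_T$ therefore takes finitely many values on $Z$. Being continuous, it is constant on each connected component of $Z$.

We count the components by Proposition \ref{prop:khov}. There are $\ell=n(n+m+3)+2\le T$ variables. For $f_1,\dots,f_r$ we take the $r=2nT$ activations of the two runs, ordered by time. Since $\tanh'=1-\tanh^2$, the chain rule shows that we may take $\alpha=3T$. The equations of $Z$ have degree at most $\gamma=2^{n+T+1}n!+1$, which is $2^{O(T)}$ because $T\ge n^2$. The number of components is thus at most $2^{Cn^2T^2}$ for an absolute constant $C$.

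If $W$ is invertible, the map $x_0\mapsto x_T$ is injective, and the last assertion follows.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:alphabet} and \ref{thm:orbit}}

A block of consecutive steps of a run is itself a run, started at the state preceding the block. A competitor for the whole run restricts to a competitor for each block.

\begin{proof}[Proof of Theorem \ref{thm:alphabet}]
(i) There are at most $\sigma^{Q_0}$ input words of length $Q_0$. The union of their sets $X$ from Theorem \ref{thm:dense} has at most $\sigma^{Q_0}2^{Cn^2Q_0^2}$ elements. By hypothesis, some $x_t$ with $t\ge Q_0$ lies outside this union. Apply Theorem \ref{thm:dense} to the block of length $Q_0$ that ends at $t$.

(ii) Let $Q^*$ be the largest value of $Q$, with $N=n$, over the finitely many graphs on $n$ neurons, and put $T=\lceil2Q^*/\eta\rceil$. The union of the sets $E$ from Theorem \ref{thm:general}, over all input words of length $T$, has at most $B^*$ elements, where $B^*$ depends only on $n,m,\sigma,\eta$.

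Cut the run into blocks of length $T$ and a shorter remainder. All states are clone-free, and each real number occurs as an activation at most once. So Theorem \ref{thm:general} applies to all but at most $B^*$ blocks. The number of steps at which the runs are not isomorphic is at most
\[
Q^*L/T+(B^*+1)T\le\eta L/2+(B^*+1)T .
\]
For $L\ge L_0:=2(B^*+1)T/\eta$ this is at most $\eta L$. There are then more than $B^*$ blocks, so Theorem \ref{thm:general} applies to at least one of them. Its item (iii) gives \eqref{eq:iso} in the asymmetric case.
\end{proof}

For Theorem \ref{thm:orbit} we need one more lemma. It is a weak form of the dynamical Mordell--Lang theorem for Noetherian spaces \cite{BGT}, and the Appendix gives a direct proof.

\begin{lemma}\label{lem:orbit}
Consider an irreducible run on a constant input, a finite set $E\subset\R$, and an integer $T\ge1$. There are arbitrarily large $t$ such that $x_{t+1},\dots,x_{t+T}$ are clone-free and have no coordinate in $E$.
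\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:orbit}]
Runs that are isomorphic at step $t$ have the same output at time $t$, which gives one implication.

Conversely, suppose that the outputs eventually agree. Let $h=2^nn!$ be the number of signed permutation matrices. Put $T=Q(h+1)$, with $Q$ as in Theorem \ref{thm:general} for $N=n$, and let $E$ be the set that this theorem assigns to the constant input word of length $T$. By Lemma \ref{lem:orbit}, there is a block of length $T$ that satisfies the hypothesis of Theorem \ref{thm:general} and on which the outputs agree. The runs fail to be isomorphic at fewer than $Q$ of its steps. They are therefore isomorphic throughout some stretch of more than $h$ consecutive steps.

For $t$ in this stretch, $x_t$ is clone-free and has no zero coordinate. Thus there is only one signed permutation matrix $\Pi_t$ with $x'_t=\Pi_tx_t$. Choose $t_1<t_2$ in the stretch with $\Pi_{t_1}=\Pi_{t_2}$. We have $\lambda'=\lambda$ and, for $t_1<t\le t_2$,
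\begin{equation}\label{eq:periodic}
W'\Pi_{t-1}=\Pi_tW,\qquad U'v=\Pi_tUv,\qquad c'\Pi_t=c .
\end{equation}
Extend $\Pi_{t_1},\dots,\Pi_{t_2}$ to a sequence of period $t_2-t_1$. Then \eqref{eq:periodic} holds for all $t>t_1$, and induction gives $x'_t=\Pi_tx_t$ for all $t\ge t_1$. Hence the runs are isomorphic at every step $t>t_1$. The assertion about asymmetric networks is item (iii) of Theorem \ref{thm:general}, applied to the same block.
\end{proof}

\section*{Appendix: proofs of auxiliary results}

\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:layer}}

\begin{proof}
Put $F_0=F\ex{\Lambda_0}$. The terms with $[g_i]\in\Lambda_0$ lie in $F_0$ and may be dropped. Using that $\tanh$ is odd, we merge the terms whose arguments agree up to sign, and we discard those whose merged coefficient is zero. We must show that no term remains. Suppose otherwise. Then the sum is nonempty, all $\kappa_i\ne0$, all $[g_i]\notin\Lambda_0$, and $g_i\neq\pm g_j$ for $i\ne j$.

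Choose a basis $[f_1],\dots,[f_r]$ of $\Lambda_1$ modulo $\Lambda_0$. After dividing the $f_l$ by a common denominator, we can write
\[
2g_i=h_i+\sum_{l=1}^r\alpha_{il}f_l,\qquad[h_i]\in\Lambda_0,\quad\alpha_i=(\alpha_{il})_l\in\Z^r\setminus\{0\}.
\]
Choose $\nu\in\Z^r$ that is not orthogonal to any $\alpha_i$, nor to any nonzero vector $\alpha_i\pm\alpha_j$. Replacing $(g_i,\kappa_i)$ by $(-g_i,-\kappa_i)$ where necessary, we may assume that $p_i:=\nu\cdot\alpha_i>0$ for all $i$. Note that $p_i=p_j$ implies $\alpha_i=\alpha_j$.

Put $a_i=e^{h_i}\in F_0$ and $z_l=e^{f_l}$. Since $\tanh g=1-2/(1+e^{2g})$, the hypothesis says that
\[
\sum_i\frac{\kappa_i}{1+a_iz^{\alpha_i}}\in F_0 .
\]
By freeness, the $z_l$ are algebraically independent over $F_0$. We may therefore substitute $z_l=\zeta^{\nu_l}$, with $\zeta$ an indeterminate, and no denominator vanishes under this substitution. So the power series
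\[
\sum_i\frac{\kappa_i}{1+a_i\zeta^{p_i}}=\sum_i\kappa_i\sum_{k\ge0}(-a_i)^k\zeta^{kp_i}\in F_0[[\zeta]]
\]
is constant.

Let $p=\min_ip_i$ and $M=\prod_ip_i$. For $k\ge0$, the integer $1+kM$ is coprime to every $p_i$. Hence $p_i$ divides $p(1+kM)$ only if $p_i=p$. The coefficient of $\zeta^{p(1+kM)}$ gives
\[
\sum_{i:\,p_i=p}\kappa_ia_i\,(a_i^M)^k=0,\qquad\text{for all }k\ge0 .
\]
The indices in this sum share the same vector $\alpha_i$, so their functions $h_i$ are distinct. As the $h_i$ are real-valued, the elements $a_i^M$ are distinct too. The Vandermonde determinant now forces $\kappa_ia_i=0$ for these indices, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:asym}}

\begin{proof}
Write $e_j$ for the $j$-th unit vector. Let $\rho$ be a row vector whose nonzero entries have distinct absolute values, and let $G$ be a signed permutation matrix with $\rho G=\rho$. Then $Ge_j=e_j$ whenever $\rho_j\ne0$. Indeed, $Ge_j=\pm e_l$ implies $\pm\rho_l=\rho_j$, so $l=j$ and the sign is positive.

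Let $\m N$ be non-degenerate and asymmetric, and let $G_0,\dots,G_n$ be as in $(\mathrm A_n)$. We show by induction on the distance $\ell$ of $j$ that $G_ke_j=e_j$ whenever $k+\ell\le n$. For $\ell=0$, apply the observation to $c$. For $\ell\ge1$, choose $i$ of distance $\ell-1$ with $W_{ij}\ne0$. Then $G_{k+1}e_i=e_i$ by induction, and hence $e_i^\top G_{k+1}=e_i^\top$. The $i$-th row $\rho$ of $W$ therefore satisfies $\rho G_k=e_i^\top G_{k+1}W=\rho$, and the observation gives $G_ke_j=e_j$. As all distances are less than $n$, $G_0$ is the identity.

Now let $W$ be dissociated and $c\ne0$, and suppose that $G_1W=WG_0$ and $cG_0=c$. The entries of $W$ have distinct absolute values, so $G_0$ and $G_1$ are diagonal. The entries are also nonzero, so every diagonal entry of $G_1$ equals every diagonal entry of $G_0$. Thus $G_0$ is plus or minus the identity, and $cG_0=c$ fixes the sign.
\end{proof}

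\subsection{Proof of Lemma \ref{lem:orbit}}

\begin{proof}
Let $K=[-1,1]^n$ and $\Phi(x)=\tanh(Wx+Uv)$. The map $\Phi$ is analytic on $\R^n$ and takes values in $K$. By a theorem of Frisch \cite{Frisch}, the ring of germs along $K$ of real-analytic functions is Noetherian. The zero sets in $K$ of its ideals are therefore the closed sets of a Noetherian topology, in which $\Phi$ is continuous. All topological terms below refer to this topology.

The closures of the tails $\{x_\tau:\tau\ge t\}$, $t\ge1$, form a descending chain. They are thus equal to one set $V$ for all large $t$, and $\Phi(V)$ is dense in $V$. Let $V_1,\dots,V_s$ be the irreducible components of $V$. The closures of $\Phi(V_1),\dots,\Phi(V_s)$ are irreducible and cover $V$, so they are $V_1,\dots,V_s$ in some order. Hence $\Phi^{s!}(V_a)\subset V_a$ for every $a$.

Let $\m F$ be the finite set of functions $x\mapsto x_i\pm x_j$ with $i\ne j$, and $x\mapsto x_i-e$ with $e\in E$. Suppose that the lemma fails. Then, for all large $t$, the point $x_t$ lies in one of the closed sets $\{f\circ\Phi^k=0\}$, with $f\in\m F$ and $1\le k\le T$. So these sets cover $V$.

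Choose $t_0$ with $x_{t_0}\in V$, and a component $V_a$ containing $x_{t_0}$. Being irreducible, $V_a$ lies in a single set $\{f\circ\Phi^k=0\}$. It follows that $f(x_{t_0+k+l\,s!})=0$ for all $l\ge0$, which contradicts the irreducibility of the run.
\end{proof}

\end{document}
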